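\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{{\rm Bin}}

\title{The Number of Pieces of the Efficient Solution Set\\ in Generalized Linear Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} The efficient solution set of a generalized linear vector optimization problem with a polyhedral ordering cone is a finite union of generalized polyhedral convex sets. If the constraint set has $p$ inequalities, then $\binom{p}{\lfloor p/2\rfloor}$ pieces suffice by Sperner's theorem. We determine how large the objective must be for the worst case to approach this bound. For the dimension $m$ of the objective space, with all polyhedral cones allowed, the threshold is $p/3$. The worst case is asymptotic to the bound if and only if $(m-p/3)/\sqrt p\to+\infty$, and for $m=(1/3-\eta)p$, with $\eta\in(0,1/3)$ fixed and $p$ large, it is smaller by a factor $2^{\Theta(\eta^2p)}$. For the number $q$ of inequalities defining the cone, the threshold is $p$. The bound is attained with $q=p$, while $q\le\alpha p$ with a fixed $\alpha<1$ forces an exponential loss. The same holds for weakly efficient solutions.
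\end{quote}

\section{Introduction}

In a {\it linear} vector optimization problem, a linear map is minimized over a convex polyhedron with respect to an ordering cone. In finite dimensions, the Arrow-Barankin-Blackwell theorem (see \cite{ABB,Luc}) says that the efficient solution set consists of finitely many faces of the constraint set. The maximal ones are the output of several algorithms \cite{Ecker,Armand}, so their number measures the size of a complete solution. It can be exponential even for two criteria: the parametric programs of Murty \cite{Murty} and the deformed cubes described by Amenta and Ziegler \cite{AZ} give on the order of $2^{p/2}$ maximal efficient faces with $p$ inequalities.

\medskip
Related counting problems have been studied in polyhedral combinatorics. McMullen \cite{McMullen} proved that cyclic polytopes maximize all face numbers. Vershik and Sporyshev \cite{VS} and Donoho and Tanner \cite{DT} studied the dimension from which almost all vertex sets of a given size span faces of a random polytope. Goemans \cite{Goemans} derived lower bounds for extended formulations from the fact that a projection of a polytope with $p$ facets has at most $2^p$ faces. Beasley and Laffey \cite{BL} used Sperner's theorem to bound the nonnegative rank of distance matrices.

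\medskip
Luan \cite{Luan} proved that, in locally convex Hausdorff topological vector spaces, the efficient solution set of a generalized linear vector optimization problem is a finite union of generalized polyhedral convex sets. Luan and Yen \cite{LY} had done so for the weakly efficient solution set. In this setting the dimension of the decision space is no longer available as a parameter. Three integers remain: the number $p$ of inequalities of the constraint set, the number $q$ of inequalities of the polyhedral ordering cone, and the dimension $m\le q$ of the objective space modulo the lineality space of the cone. It is natural to ask how far the word ``finite'' can be improved in terms of them.

\medskip
An elementary argument, for which we claim no novelty, shows that $B_p:=\binom{p}{\lfloor p/2\rfloor}$ pieces always suffice, and that all of them may be needed when $m=q=p$. Our purpose is to find out when a smaller objective permits a better bound. The answers for $m$ and for $q$ are different. If $m=p/3+t\sqrt p\le p$ with $t\ge0$, we construct problems needing at least $(1-4e^{-t^2/6})B_p$ pieces. If $m=p/3-t\sqrt p$, no problem needs more than $3e^{-t^2/50}B_p$. The cones in the construction have many facets, and this cannot be avoided altogether: when $q\le\alpha p$ with a fixed $\alpha<1$, the number of pieces is exponentially smaller than $B_p$. We know of no earlier work locating either threshold. The main new ingredient is a pair of cyclic polytopes of dimension about $2p/3$, related by a perfect shuffle of their $p$ vertices, whose spaces of affine dependences are orthogonal.

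\medskip
Section 2 studies the zero sets of nonnegative vectors in a linear subspace. Section 3 applies the results to vector optimization. The threshold for $m$ is given in Theorems \ref{thm_m} and \ref{thm_rate}, and the one for $q$ in Theorem \ref{thm_q}.

\section{Zero Sets of Nonnegative Vectors}

We begin with a covering number that governs the faces of cyclic polytopes. It is used first to bound the families of zero sets occurring in a subspace of small dimension, and then to construct two subspaces having many zero sets.

Put $[p]=\{1,\dots,p\}$. The {\it zero set} of $w\in\R^p$ is $\{i\in[p]\mid w_i=0\}$. A family of sets is an {\it antichain} if none of its members contains another. By Sperner's theorem \cite{Sperner}, an antichain of subsets of $[p]$ has at most $B_p$ members. Recall that $B_p$ is of order $2^p/\sqrt p$. For $1\le j\le p/2$ one has $\binom p{j-1}/\binom pj\le e^{-(p+1-2j)/p}$. Multiplying these inequalities, we get
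\begin{equation}\label{ratio}
\binom pk\le B_p\exp\Big(-\frac{(p/2-k)^2-1/4}{p}\Big)\qquad(0\le k\le p/2).
\end{equation}
We write $H$ for the binary entropy function and $\Bin(n,\rho)$ for a binomial random variable. By Hoeffding's inequality \cite{Hoeffding}, for $t\ge0$ each of the events $\Bin(n,\rho)\ge n\rho+t$ and $\Bin(n,\rho)\le n\rho-t$ has probability at most $e^{-2t^2/n}$.

\subsection{Coverings by pairs}

\begin{definition}
For $I\subset[p]$, let $c(I)$ be the least number of pairs of consecutive integers whose union contains $I$. Let $\varphi_k(r)$ be the fraction of the $k$-element subsets $I$ of $[p]$ with $c(I)\le r$.
\end{definition}

Since $c$ is monotone under inclusion, $\varphi_k(r)$ is nonincreasing in $k$.

\begin{lemma}\label{cover}
For integers $0\le k\le p$ and $0\le r<p$, the following hold:
\begin{description}
\item{\rm (a)} $1-\varphi_k(r)\le2\Pr\big(\Bin(p-r,1/2)>r\big)$ if $k\le\lceil p/2\rceil$;
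\item{\rm (b)} $\varphi_k(r)\le2\Pr\big(\Bin(p-r,k/p)\le r\big)$;
\item{\rm (c)} $1-\varphi_k(r)\ge\Pr\big(\Bin(p-r,\rho)>r\big)-\Pr\big(\Bin(p,\rho)>k\big)$ for all $\rho\in[0,1]$.
\end{description}
\end{lemma}

\begin{proof}
Mark each positive integer independently with probability $\rho$, and let $I$ be the set of marked elements of $[p]$. Scan the integers starting from $1$. If the current integer $i$ is marked, record a success, lay the pair $\{i,i+1\}$, and move to $i+2$. Otherwise record a failure and move to $i+1$. The pairs laid at positions $i\le p$ cover $I$, and their left ends are pairwise nonconsecutive elements of $I$. So their number is $c(I)$. The trials are independent, and if the $(r+1)$-th success is the $j$-th trial, then it occurs at position $j+r$. Hence $c(I)>r$ if and only if the first $p-r$ trials contain more than $r$ successes. Conditioning on $|I|$ gives
\begin{equation}\label{mixture}
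\Pr\big(\Bin(p-r,\rho)\le r\big)=\sum_{j=0}^p\Pr\big(\Bin(p,\rho)=j\big)\,\varphi_j(r).
\end{equation}

For (b), take $\rho=k/p$, keep the terms with $j\le k$, and use the fact that $k$ is a median of $\Bin(p,k/p)$ (see \cite{KB}). For (a) and (c), subtract both sides of \eqref{mixture} from $1$. With $\rho=1/2$, the terms with $j\ge k$ have total weight at least $1/2$, which gives (a). Bounding $1-\varphi_j(r)$ by $1-\varphi_k(r)$ for $j\le k$, and by $1$ for $j>k$, gives (c).
\end{proof}

From now on, $n$ is the odd number in $\{p,p+1\}$. The {\it perfect shuffle} is the permutation $\sigma$ of $[p]$ defined by $\sigma(i)\equiv2i\pmod n$. Thus $\sigma(i)$ is the position of $i$ in the list
\begin{equation}\label{list}
\lfloor p/2\rfloor+1,\ 1,\ \lfloor p/2\rfloor+2,\ 2,\ \lfloor p/2\rfloor+3,\ 3,\ \dots
\end{equation}

\begin{definition}
A nonempty set $I\subset[p]$ is {\it $(r,r')$-admissible} if $c(I)\le r$ and $c\big(\sigma([p]\setminus I)\big)\le r'$.
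\end{definition}

The next lemma will be needed only for Theorem \ref{thm_rate}.

\begin{lemma}\label{markov}
Let $1/2<\theta<1$, $\mu=\frac1{2(1+\theta)}$, and $\delta>0$. Put $r=\lceil(\mu+\delta)p\rceil$ and $r'=\lceil(\frac{1-\mu}2+\delta)p\rceil$. For all large $p$, there are at least $2^{(H(\theta)-\delta)p}$ sets of a common cardinality that are $(r,r')$-admissible.
\end{lemma}

\begin{proof}
Let $w_j(I)$ count the intervals of $j$ consecutive integers contained in $I$. A maximal interval of length $a$ contributes $\lceil a/2\rceil=a-(a-1)+(a-2)-\cdots$ to $c(I)$. Hence
\begin{equation}\label{alternating}
c(I)=w_1(I)-w_2(I)+w_3(I)-\cdots,\qquad w_1(I)\ge w_2(I)\ge\cdots.
\end{equation}
Choose $I$ at random so that its indicator sequence is a Markov chain, which starts from a uniform bit and repeats the previous bit with probability $\theta$. Put $I'=\sigma([p]\setminus I)$, and fix $j$.

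An interval of length $j$ lies in $I$ with probability $\theta^{j-1}/2$. By \eqref{list}, its preimage under $\sigma$ consists of two intervals of lengths $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$ at distance $p/2+O(j)$. The $d$-step transition probabilities are $\frac12\pm\frac12(2\theta-1)^d$, so distant intervals are asymptotically independent. Thus the interval lies in $I'$ with probability $1/2$ if $j=1$, and $\theta^{j-2}/4+o(1)$ if $j\ge2$. For the same reason, $w_j(I)$ and $w_j(I')$ have variance $o(p^2)$. Truncating \eqref{alternating} causes an error no larger than the first omitted term. So Chebyshev's inequality gives, in probability,
\begin{equation*}
\frac{c(I)}p\to\sum_{j\ge1}\frac{(-\theta)^{j-1}}2=\mu,\qquad
\frac{c(I')}p\to\frac12-\sum_{j\ge2}\frac{(-\theta)^{j-2}}4=\frac{1-\mu}2.
\end{equation*}

The number of repetitions in the chain is $\Bin(p-1,\theta)$. Hence, with probability tending to $1$, the outcome is an $(r,r')$-admissible set whose own probability is at most $2^{-(H(\theta)-\delta/2)p}$. For large $p$ there are therefore at least $\frac12\,2^{(H(\theta)-\delta/2)p}$ admissible sets. At least a fraction $1/p$ of them have the same cardinality.
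\end{proof}

\subsection{Antichains in a subspace of small dimension}

We need three classical facts on polytopes: pulling of vertices, the Upper Bound Theorem, and Gale's evenness condition.

\begin{theorem}{\rm (See \cite{McMullen}, \cite[Section 5.2]{Grunbaum}, \cite[Theorems 0.7 and 8.23]{Ziegler})}\label{classical}
Let $1\le d<p'$.
\begin{description}
\item{\rm (a)} The boundary complex of a $d$-polytope has a triangulation without new vertices which is isomorphic to the boundary complex of a simplicial $d$-polytope.
\item{\rm (b)} For each $k$, a simplicial $d$-polytope with $p'$ vertices has at most as many proper faces with $k$ vertices as the cyclic $d$-polytope with $p'$ vertices.
\item{\rm (c)} The vertices of the latter can be numbered so that the $d$ vertices of any facet split into pairs $\{i,i+1\}$ and, possibly, the singletons $\{1\}$ and $\{p'\}$.
\end{description}
\end{theorem}

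We combine them with Lubell's random chain argument \cite{Lubell}.

\begin{proposition}\label{width}
Let $r\ge1$ be an integer, and let $W\subset\R^p$ be a linear subspace with $\dim W\le2r$. If an antichain consists of $\nu$ zero sets of nonnegative vectors of $W$, then
\begin{equation}\label{width_eq}
\nu\le\varphi_k(r)B_p+\big(1-\varphi_k(r)\big)\binom pk\qquad(0\le k\le p/2).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\nu\ge2$. Then the vectors are nonzero, so we can scale them into the polytope $Q=\{w\in W\mid w\ge0,\ \sum_iw_i=1\}$. It has at most $p$ facets and dimension $d\le2r-1$. The smallest face of $Q$ containing $w$ consists of the points vanishing on the zero set of $w$. Hence $Q$ has an antichain of $\nu$ nonempty proper faces, and so does its polar, a $d$-polytope with at most $p$ vertices.

Triangulate the boundary of the polar as in Theorem \ref{classical}(a), and regard the triangulation as a family $\Delta$ of subsets of $[p]$ closed under taking subsets. In each of the $\nu$ faces choose a simplex of $\Delta$ of the same dimension. Each face is the smallest one containing its simplex, so the simplices form an antichain $\mathcal A\subset\Delta$ of size $\nu$. By Theorem \ref{classical}(c), every proper face of the cyclic $d$-polytope is covered by $\lfloor d/2\rfloor+1\le r$ pairs. So, by Theorem \ref{classical}(b), $\Delta$ has at most $\varphi_k(r)\binom pk$ members of size $k$.

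Order $[p]$ uniformly at random, and let $I_j$ be the set of the first $j$ elements. At most one $I_j$ belongs to $\mathcal A$. Put $\xi=\binom pj$ if $I_j\in\mathcal A$, and $\xi=0$ if there is no such $j$. The expectation of $\xi$ is $\nu$, and always $\xi\le B_p$. With probability at least $1-\varphi_k(r)$ we have $I_k\notin\Delta$. In that case no $I_j$ with $j\ge k$ is in $\mathcal A$, so $\xi\le\binom pk$. This proves \eqref{width_eq}.
\end{proof}

\subsection{Two subspaces with orthogonal annihilators}

Trigonometric polynomials give a classical model of the cyclic polytope (see Gale \cite{Gale}). In Section 3 we need two such models at once, one for the slacks and one for the Lagrange multipliers, and each must contain the annihilator of the other. This is possible because doubling maps the middle third of a circle into its complement, a fact familiar from Erd\H{o}s's work on sum-free sets \cite{Erdos}.

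\begin{proposition}\label{pair}
Let $p\ge2$, and let $r,r'\ge0$ be integers with $r+2r'\ge p-1$. There are linear subspaces $U,V\subset\R^p$, both containing $e=(1,\dots,1)$, such that
\begin{description}
\item{\rm (a)} $\dim U\le2r+1$, $\dim V\le2r'+1$, and $U^\perp\subset V$;
\item{\rm (b)} for every $(r,r')$-admissible set $I$ there are nonnegative vectors $x^I\in U$ and $z^I\in V$ whose zero sets are $I$ and $[p]\setminus I$, respectively.
\end{description}
\end{proposition}

\begin{proof}
Let $\mathcal T_r$ be the $(2r+1)$-dimensional space of real trigonometric polynomials of degree at most $r$. Put $t_i=2\pi i/n$ and
\begin{equation*}
\widetilde U=\big\{(g(t_i))_{i=1}^n\mid g\in\mathcal T_r\big\},\qquad
\widetilde V=\big\{(g(2t_i))_{i=1}^n\mid g\in\mathcal T_{r'}\big\}.
\end{equation*}
Let $U$ and $V$ be the projections of these spaces onto the first $p$ coordinates. They contain $e$ and satisfy the bounds on the dimensions.

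(a) The nonzero vectors among $(\cos bt_i)_i$ and $(\sin bt_i)_i$, $0\le b\le(n-1)/2$, form an orthogonal basis of $\R^n$. Those with $b\le r$ lie in $\widetilde U$. Suppose that $b>r$. As $n$ is odd, one of the numbers $b$ and $n-b$ is even, say $2a$. Then
\begin{equation*}
2a\le n-b\le n-r-1\le p-r\le2r'+1,
\end{equation*}
so $a\le r'$. Replacing $b$ by $n-b$ changes the two vectors at most in sign. Hence both lie in $\widetilde V$, and $\widetilde U^\perp\subset\widetilde V$. This settles the case $p=n$. If $p=n-1$ and $w\in U^\perp$, then $(w,0)\in\widetilde U^\perp\subset\widetilde V$, so $w\in V$.

(b) Split $I$ into at most $r$ sets $\{i,j\}$ with $j\in\{i,i+1\}$. The function
\begin{equation*}
t\mapsto\cos\frac{t_j-t_i}2-\cos\Big(t-\frac{t_i+t_j}2\Big)
\end{equation*}
belongs to $\mathcal T_1$, vanishes at $t_i$ and $t_j$, and is positive at all other nodes. The product of these functions belongs to $\mathcal T_r$ and gives $x^I$. Since $g(2t_i)=g(t_{\sigma(i)})$, the same construction applied to $\sigma([p]\setminus I)$ gives $z^I$.
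\end{proof}

\section{Pieces of the Efficient Solution Set}

As in \cite{Luan}, let $M:X\to Y$ be a continuous linear map between locally convex Hausdorff topological vector spaces, and consider the problem
\begin{equation*}
{\rm (VLP)}\qquad\quad{\rm min}_K\big\{Mx\mid x\in D\big\},
\end{equation*}
where
\begin{equation*}
D=\big\{x\in L\mid\langle x_i^*,x\rangle\le\alpha_i,\ i\in[p]\big\},\qquad
K=\big\{y\in Y\mid\langle y_j^*,y\rangle\le0,\ j\in[q]\big\}.
\end{equation*}
Here $L\subset X$ is a closed affine subspace, $x_i^*\in X^*$, and $y_j^*\in Y^*\setminus\{0\}$. Put $\ell(K)=K\cap(-K)$. A point $u\in D$ is {\it efficient} if $Mu-Mx\notin K\setminus\ell(K)$ for all $x\in D$, and {\it weakly efficient} if $Mu-Mx\notin{\rm int}K$ for all $x\in D$. The two solution sets are denoted by $E$ and $E^w$. The letter $S$ stands for either of them.

We call $f_j(x):=-\langle y_j^*,Mx\rangle$, $j\in[q]$, the {\it criteria} of (VLP). Its {\it objective dimension} is $\dim Y/\ell(K)=\dim{\rm span}\{y_1^*,\dots,y_q^*\}$. By \cite[Proposition 2.2]{Luan}, a point $u\in D$ is not in $E$ if and only if some $x\in D$ has $f_j(x)\le f_j(u)$ for all $j$, with at least one inequality strict. It is not in $E^w$ if and only if all the inequalities can be made strict.

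\begin{definition}
The {\it number of pieces} $\nu(S)$ is the least number of generalized polyhedral convex sets (sets of the same form as $D$, with any number of inequalities) whose union is $S$.
\end{definition}

\subsection{Maximal faces and blocking sets}

Put $s_i(x)=\alpha_i-\langle x_i^*,x\rangle$ and $I(x)=\{i\mid s_i(x)=0\}$. The nonempty sets among
\begin{equation*}
F_I=\{x\in D\mid s_i(x)=0\ \ \forall i\in I\},\qquad I\subset[p],
\end{equation*}
are the {\it faces} of $D$. A {\it maximal face of $S$} is a face of $D$ which is maximal among those contained in $S$.

Let $L_0=L-L$ and $h_i(v)=-\langle x_i^*,v\rangle$. We describe the improving directions by the set
\begin{equation*}
P=\{v\in A\mid g_j(v)\ge0,\ j\in[q]\},
\end{equation*}
where $A=\{v\in L_0\mid\sum_jf_j(v)=-1\}$ and $g_j=-f_j$ if $S=E$, while $A=L_0$ and $g_j=-f_j-1$ if $S=E^w$. Call $J\subset[p]$ {\it blocking} if no $v\in P$ satisfies $h_i(v)\ge0$ for all $i\in J$. For $u\in D$ and $v\in L_0$, one has $u+tv\in D$ for small $t>0$ exactly when $h_i(v)\ge0$ for all $i\in I(u)$. Therefore
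\begin{equation}\label{blocking}
u\in S\iff I(u)\text{ is blocking}\qquad(u\in D).
\end{equation}
If $P=\emptyset$, then $S=D$ and $\nu(S)\le1$. All the upper bounds below are trivial in that case, so in their proofs we assume that $P\ne\emptyset$.

\begin{proposition}\label{faces}
One can choose a point $u_F$ in each maximal face $F$ of $S$ so that the midpoint of any two of these points is outside $S$. The number $\nu(S)$ equals the number of maximal faces of $S$, and it does not exceed the number of minimal blocking sets. In particular, $\nu(S)\le B_p$.
\end{proposition}

\begin{proof}
Supersets of blocking sets are blocking. By \eqref{blocking}, $F_J\subset S$ for every blocking $J$, and $S$ is the union of its maximal faces. By averaging finitely many points of a maximal face $F$, we find $u_F\in F$ with $F=F_{I(u_F)}$. If the midpoint $u$ of $u_F$ and $u_G$ is in $S$, then $F_{I(u)}\subset S$ contains both $F$ and $G$, so $F=G$. Hence no convex subset of $S$ contains two of the points $u_F$, and $\nu(S)$ is the number of maximal faces.

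If $J\subset I(u_F)$ is a minimal blocking set, then $F\subset F_J\subset S$, so $F=F_J$. Thus distinct maximal faces give distinct minimal blocking sets. The latter form an antichain, and Sperner's theorem applies.
\end{proof}

The proof shows that $\nu(S)$ does not change if arbitrary convex pieces are allowed.

\begin{example}\label{sparse}
Let $X=Y=\R^p$, $D=K=\R^p_+$, $\gamma=\lfloor p/2\rfloor+\frac12$, and $M=(f_1,\dots,f_p)$ with $f_j(x)=\sum_ix_i-\gamma x_j$. Take $u\in D$ with support $G$. If $|G|>\gamma$, then subtracting a small multiple of the indicator vector of $G$ from $u$ decreases all criteria, so $u\notin E^w$. If $|G|<\gamma$, put $\Lambda=(p-|G|)/(p-\gamma)>1$. Let $\lambda_j=\Lambda/\gamma$ for $j\in G$ and $\lambda_j=(\Lambda-1)/\gamma$ otherwise. These weights are positive, their sum is $\Lambda$, and $\sum_j\lambda_jf_j(x)=\sum_{i\notin G}x_i$. As $u$ minimizes this function on $D$, we get $u\in E$. So $E=E^w$ consists of the nonnegative vectors with at most $\lfloor p/2\rfloor$ nonzero coordinates, and $\nu(E)=B_p$.
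\end{example}

For a minimal blocking set $J$ and $\varepsilon\in\R^p_+$, consider the linear program
\begin{equation}\label{LP}
t_J(\varepsilon)=\min\big\{t\mid v\in P,\ \ h_i(v)+\varepsilon_i+t\ge0\ \ \forall i\in J\big\}.
\end{equation}
It involves only finitely many linear functionals on $L_0$. After factoring out their common kernel, the finite-dimensional theory applies to it.

\begin{lemma}\label{duality}
Let $P\ne\emptyset$ and let $J$ be a minimal blocking set. For all sufficiently small $\varepsilon\in\R^p_+$, the minimum in \eqref{LP} is attained and positive. Moreover, there are numbers $z_i>0$, $i\in J$, with sum $1$, and $\lambda_j\ge0$, $j\in[q]$, such that
\begin{equation}\label{certificate}
\sum_{i\in J}z_i\big(h_i(v)+\varepsilon_i\big)+\sum_{j=1}^q\lambda_jg_j(v)=-t_J(\varepsilon)\qquad\forall v\in A.
\end{equation}
\end{lemma}

\begin{proof}
The program is feasible. For $\varepsilon=0$, every feasible point has $t>0$ because $J$ is blocking. So the minimum is attained and $t_J(0)>0$. Since $t_J(\varepsilon)\ge t_J(0)-\max_i\varepsilon_i$, the same is true for small $\varepsilon$. Linear programming duality gives \eqref{certificate} with nonnegative multipliers and $\sum_{i\in J}z_i=1$. The right-hand side is negative and $\varepsilon\ge0$, so $\{i\in J\mid z_i>0\}$ is blocking. By minimality, this set is $J$.
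\end{proof}

\subsection{The objective dimension}

Example \ref{sparse} has objective dimension $p$. {\it Can nearly $B_p$ pieces occur with a much smaller objective space?}

For $1\le m\le p$, let $N(p,m)$ be the largest value of $\nu(S)$ over all problems (VLP) with $p$ inequalities and objective dimension at most $m$. Our upper bounds hold for both choices of $S$, and the problems giving the lower bounds have $E=E^w$. So Theorems \ref{thm_m}--\ref{thm_q} are valid for each of the two solution sets.

\begin{proposition}\label{upper}
For all integers $r\ge(p+m)/4$ and $0\le k\le p/2$, one has
\begin{equation*}
N(p,m)\le\varphi_k(r)B_p+\big(1-\varphi_k(r)\big)\binom pk.
\end{equation*}
\end{proposition}

\begin{proof}
Let $d$ be the rank of the map $(h_1,\dots,h_p):L_0\to\R^p$. Let $U$ be the linear span of the vectors $s(x)=(s_1(x),\dots,s_p(x))$, $x\in L$. Let $V$ be the space of all $z\in\R^p$ such that $\sum_iz_ih_i$ coincides on $L_0$ with a linear combination of the criteria. Then $\dim U\le d+1$ and $\dim V\le p-d+m$. The sum of the dimensions is at most $4r+1$, so one of them is at most $2r$. By Proposition \ref{width}, it suffices to find, in each of the two spaces, $\nu(S)$ nonnegative vectors with pairwise incomparable zero sets.

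In $U$ take the vectors $s(u_F)$. Their zero sets $I(u_F)$ are incomparable, because the faces $F=F_{I(u_F)}$ are. For $V$, take a minimal blocking set $J$ and use \eqref{certificate} with $\varepsilon=0$. The linear function $\sum_{i\in J}z_ih_i-\sum_j\lambda_jf_j$ is constant on $A$. By the definition of $A$, it is a multiple of $\sum_jf_j$ on $L_0$. Hence $V$ contains a nonnegative vector with support $J$. By Proposition \ref{faces} there are at least $\nu(S)$ such sets $J$, and they are incomparable.
\end{proof}

\begin{proposition}\label{lower}
Let $p\ge2$, let $r,r'\ge0$ be integers with $r+2r'\ge p-1$, and let $\mathcal G$ be a nonempty family of $(r,r')$-admissible sets of the same cardinality. There is a finite-dimensional problem {\rm (VLP)} with $p$ inequalities and $|\mathcal G|$ criteria such that
\begin{equation*}
\dim Y\le2r+2r'+2-p,\qquad E=E^w,\qquad\nu(E)=|\mathcal G|.
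\end{equation*}
\end{proposition}

\begin{proof}
Take $U$, $V$, $x^I$, $z^I$ from Proposition \ref{pair}. Put
\begin{equation*}
X=\R^p,\qquad D=U\cap\R^p_+,\qquad Y=U\cap V,
\end{equation*}
and let $M$ be the orthogonal projection onto $Y$. As $U^\perp\subset V$, we have the orthogonal decomposition $V=U^\perp\oplus Y$. Hence $\dim Y=\dim U+\dim V-p\le2r+2r'+2-p$, and
\begin{equation}\label{factor}
\langle z,x\rangle=\langle Mz,Mx\rangle\qquad\forall z\in V,\ \forall x\in U.
\end{equation}

For $I\in\mathcal G$, the function $\langle z^I,\cdot\rangle$ is nonnegative on $D$ and vanishes there exactly on $F_I$. Put $\Omega=\bigcup_{I\in\mathcal G}F_I$. Choose a finite set $\Gamma\subset D\setminus\Omega$ which contains a point with each zero set occurring in $D\setminus\Omega$. It is nonempty, since $e\in D\setminus\Omega$. Let $\bar z$ be the average of the vectors $z^I$, and fix $\delta\in(0,1)$ so small that
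\begin{equation}\label{positive}
f_I(x):=\langle z^I-\delta\bar z,x\rangle>0\qquad\forall I\in\mathcal G,\ \forall x\in\Gamma.
\end{equation}
Define $K$ by the functionals $y_I^*=-M(z^I-\delta\bar z)$, $I\in\mathcal G$. By \eqref{factor}, the criteria coincide on $U$ with the functions $f_I$. By \eqref{positive}, every $y_I^*$ is nonzero.

Comparing a point of $\Gamma$ with $0\in D$, we see from \eqref{positive} that it is not weakly efficient. By \eqref{blocking}, $E^w\subset\Omega$. On the other hand,
\begin{equation*}
\langle z^I,\cdot\rangle=f_I+\frac{\delta}{(1-\delta)|\mathcal G|}\sum_{J\in\mathcal G}f_J
\end{equation*}
is a combination of all the criteria with positive weights, and every point of $F_I$ minimizes it on $D$. So $\Omega\subset E$, and $E=E^w=\Omega$. Finally, $x^I\in F_I$, while for $I\ne J$ the midpoint of $x^I$ and $x^J$ has the zero set $I\cap J$, which contains no member of $\mathcal G$. Hence $\nu(E)=|\mathcal G|$.
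\end{proof}

With $r=r'$, both propositions involve the same covering number $r=(p+m)/4+O(1)$. This is why they give the same threshold.

\begin{theorem}\label{thm_m}
Let $1\le m\le p$ and $\tau=|m-p/3|$.
\begin{description}
\item{\rm (a)} If $m\ge p/3$, then $N(p,m)\ge\big(1-4e^{-\tau^2/(6p)}\big)B_p$.
\item{\rm (b)} If $m\le p/3$, then $N(p,m)\le3e^{-\tau^2/(50p)}B_p$.
\item{\rm (c)} Let $m=m(p)$ and $p\to\infty$. Then $N(p,m)/B_p\to1$ if and only if $(m-p/3)/\sqrt p\to+\infty$.
\end{description}
\end{theorem}

\begin{proof}
(a) We may assume that the right-hand side is positive. Since $\tau\le2p/3$, this forces $\tau\ge7$. Put $r=\lfloor(p+m-2)/4\rfloor$. Then $4r+2-p\le m$ and $r\ge p/3+(\tau-5)/4$. In particular, $3r\ge p$ and
\begin{equation*}
r+1-\frac{p-r}2\ge\frac{3\tau-7}8\ge\frac\tau4.
\end{equation*}
As $p-r\le2p/3$, Lemma \ref{cover}(a) and Hoeffding's inequality give
\begin{equation*}
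1-\varphi_k(r)\le2e^{-3\tau^2/(16p)}\le2e^{-\tau^2/(6p)}\qquad(k\le\lceil p/2\rceil).
\end{equation*}
If $I$ is a uniformly random set of size $\lfloor p/2\rfloor$, then $\sigma([p]\setminus I)$ is a uniformly random set of size $\lceil p/2\rceil$. So $I$ is $(r,r)$-admissible with probability at least $1-4e^{-\tau^2/(6p)}$. It remains to apply Proposition \ref{lower}.

(b) If $\tau<30$, then the right-hand side exceeds $B_p$, because $\tau\le p/3$. Let $\tau\ge30$. Put $r=\lceil(p+m)/4\rceil\le p/3-(\tau-3)/4$ and $k=\lfloor p/2-\tau/5\rfloor$. Then
\begin{equation*}
\frac kp(p-r)-r\ge\frac{p-3r}2-\frac\tau5-1\ge\frac{7\tau}{40}-\frac{17}8\ge\frac\tau{10}.
\end{equation*}
By Lemma \ref{cover}(b) and Hoeffding's inequality, $\varphi_k(r)\le2e^{-\tau^2/(50p)}$. By \eqref{ratio}, $\binom pk\le e^{-\tau^2/(50p)}B_p$. Now apply Proposition \ref{upper}.

(c) {\it Sufficiency} follows from (a) and Proposition \ref{faces}.

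{\it Necessity:} Suppose that $m\le p/3+C\sqrt p$ for some $C>0$ and infinitely many $p$. Put
\begin{equation*}
r=\lceil p/3+C\sqrt p\rceil,\qquad k=\lfloor p/2-\sqrt p\rfloor,\qquad\rho=1/2-a/\sqrt p,
\end{equation*}
where $a>0$ is a constant. Then $r\ge(p+m)/4$ for these $p$. The variable $\Bin(p-r,\rho)$ has mean $p/3-(C/2+2a/3)\sqrt p+O(1)$ and variance asymptotic to $p/6$. Let $\Psi$ be the upper tail function of the standard normal distribution. By Lemma \ref{cover}(c) and the central limit theorem,
\begin{equation*}
\liminf_{p\to\infty}\big(1-\varphi_k(r)\big)\ge\kappa:=\Psi\Big(\sqrt6\Big(\frac{3C}2+\frac{2a}3\Big)\Big)-\Psi(2a-2).
\end{equation*}
Since $2\sqrt6/3<2$, we have $\kappa>0$ when $a$ is large. By \eqref{ratio}, $\binom pk\le e^{-1/2}B_p$. So Proposition \ref{upper} gives $N(p,m)/B_p\le1-\kappa(1-e^{-1/2})+o(1)$ along the chosen values of $p$.
\end{proof}

Below the threshold, the exponent in (b) has the right order.

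\begin{theorem}\label{thm_rate}
Fix $\eta\in(0,1/3)$ and let $m=\lfloor(1/3-\eta)p\rfloor$. For all sufficiently large $p$,
\begin{equation*}
2^{(1-144\eta^2)p}\le N(p,m)\le2^{(1-\eta^2/50)p}.
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm_m}(b). The lower bound is trivial if $\eta\ge1/12$, so assume that $\mu_0:=1/3-\eta>1/4$. For $\mu\in(1/4,1/3)$ put $\theta=\frac1{2\mu}-1\in(1/2,1)$. The standard inequality $H(\theta)\ge4\theta(1-\theta)$ reads $H(\theta)\ge1-(1/\mu-3)^2$. Since $1/\mu_0-3=3\eta/\mu_0<12\eta$, we can choose $\mu\in(1/4,\mu_0)$ and $\delta>0$ with
\begin{equation*}
H(\theta)-\delta\ge1-144\eta^2,\qquad\mu+4\delta<\mu_0.
\end{equation*}
The numbers $r,r'$ of Lemma \ref{markov} satisfy $r+2r'\ge p$ and, for large $p$,
\begin{equation*}
2r+2r'+2-p\le(\mu+4\delta)p+6\le m.
\end{equation*}
Lemma \ref{markov} and Proposition \ref{lower} complete the proof.
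\end{proof}

Proposition \ref{lower} uses one criterion for each piece. To approach the growth rate $2^p$, linearly many criteria are enough.

\begin{corollary}\label{product}
For every $\delta\in(0,1)$ there is $C>0$ such that, for all large $p$, some problem {\rm (VLP)} with $p$ inequalities, objective dimension at most $p/3$, and at most $Cp$ criteria has $\nu(E)\ge2^{(1-\delta)p}$.
\end{corollary}

\begin{proof}
Fix a large $p_0$ and put $m_0=\lceil p_0/3+4\sqrt{p_0}\rceil$. By Theorem \ref{thm_m}(a), there is a problem with $p_0$ inequalities and objective dimension at most $m_0$ whose efficient solution set has $\nu_0\ge B_{p_0}/2\ge2^{3m_0(1-\delta/2)}$ pieces. Take the Cartesian product of $b=\lfloor p/(3m_0)\rfloor$ copies of it, and add trivial inequalities to reach $p$. The objective dimension is at most $p/3$, there are $O(p)$ criteria, and $E$ is the product of the efficient solution sets. The midpoint of two distinct $b$-tuples of points $u_F$ is not efficient. So $\nu(E)\ge\nu_0^b\ge2^{(1-\delta)p}$ for large $p$.
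\end{proof}

\begin{remark}
The set $D$ in Proposition \ref{lower} is a cone. The proof works unchanged for the polytope $\{x\in D\mid\langle e,x\rangle\le1\}$, which has one more inequality.
\end{remark}

\begin{remark}
In the problem constructed for Theorem \ref{thm_m}(a), the functionals $Mz^I$ expose distinct faces of the image under $M$ of $\{x\in D\mid\langle e,x\rangle=1\}$. So, for large $p$, a polytope with at most $p$ facets has a projection of dimension at most $\lceil p/3+4\sqrt p\rceil$ with at least $B_p/2$ faces. The bound $2^p$ used in \cite{Goemans} is thus sharp up to a factor $O(\sqrt p)$ already in this dimension.
\end{remark}

\subsection{The number of criteria}

The ordering cones used for Theorem \ref{thm_m} have far more facets than their dimension. {\it Could a cone such as $\R^q_+$, with $q$ close to $p/3$, serve equally well?} The next theorem shows that even $q=0.99p$ is not enough.

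Let $\widetilde N(p,q)$ be the largest value of $\nu(S)$ over all problems (VLP) with $p$ inequalities and at most $q$ criteria. The proof uses the intervals of the Boolean lattice attached to the bases of a linear program, a standard device (see \cite{Clarkson,BG}). The additional point is that, with few criteria, few of these intervals can be short.

\begin{theorem}\label{thm_q}
If $q\ge p$, then $\widetilde N(p,q)=B_p$. For all $p,q\ge1$ and every integer $k\ge0$,
\begin{equation}\label{q_bound}
\widetilde N(p,q)\le2^{p-k-1}+2^q\sum_{j=0}^k\binom pj.
\end{equation}
In particular, the following hold:
\begin{description}
\item{\rm (a)} If $q\le\alpha p$ with $0<\alpha<1$, and $\delta\in(0,1/2)$ solves $\delta+H(\delta)=1-\alpha$, then $\widetilde N(p,q)\le2^{(1-\delta)p+1}$.
\item{\rm (b)} If $q\le p-(\log_2p)^2$ and $p\to\infty$, then $\widetilde N(p,q)/B_p\to0$.
\end{description}
\end{theorem}

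\begin{proof}
The first assertion follows from Proposition \ref{faces} and Example \ref{sparse}. To prove \eqref{q_bound}, we count the minimal blocking sets.

Take an open cube in $\R^p_+$ on which Lemma \ref{duality} holds for all minimal blocking sets $J$. The function $t_J$ is piecewise affine and depends only on the variables $\varepsilon_i$ with $i\in J$. Evaluating \eqref{certificate} at an optimal point for another parameter $\varepsilon'$, we get
\begin{equation*}
t_J(\varepsilon')\ge t_J(\varepsilon)+\sum_{i\in J}z_i(\varepsilon_i-\varepsilon_i').
\end{equation*}
So $t_J$ is strictly decreasing in each of these variables. On a smaller open cube all the functions $t_J$ are affine. They are pairwise different there, because they involve different sets of variables. Hence we can fix $\varepsilon$ so that the numbers $t_J:=t_J(\varepsilon)$ are pairwise distinct.

For each $J$ choose an optimal point $v_J$ of \eqref{LP} and multipliers $z^J,\lambda^J$ as in Lemma \ref{duality}. Put
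\begin{equation*}
a_i^J=h_i(v_J)+\varepsilon_i+t_J,\qquad R_J=\{i\in[p]\setminus J\mid a_i^J\ge0\},\qquad T_J=\{j\in[q]\mid\lambda_j^J>0\}.
\end{equation*}
Setting $v=v_J$ in \eqref{certificate} shows that
\begin{equation}\label{slackness}
a_i^J=0\quad\forall i\in J,\qquad g_j(v_J)=0\quad\forall j\in T_J.
\end{equation}

We claim first that the intervals $\{I\mid J\subset I\subset J\cup R_J\}$ are pairwise disjoint. If those of $J$ and $J'$ meet, then $J'\subset J\cup R_J$. So $(v_J,t_J)$ is feasible for the program of $J'$, and $t_{J'}\le t_J$. By symmetry $t_J=t_{J'}$, whence $J=J'$. The interval of $J$ has $2^{|R_J|}$ members. Therefore at most $2^{p-k-1}$ sets $J$ have $|R_J|>k$.

We claim next that the pair $(R_J,T_J)$ determines $J$. Suppose that $J\ne J'$ have the same pair. Evaluate the identity \eqref{certificate} of $J$ at $v_{J'}$. As $T_J=T_{J'}$, the terms with $g_j$ vanish by \eqref{slackness}, and we obtain
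\begin{equation*}
\sum_{i\in J}z_i^Ja_i^{J'}=t_{J'}-t_J.
\end{equation*}
The terms with $i\in J\cap J'$ are zero. The set $J\setminus J'$ is nonempty, since minimal blocking sets are incomparable. Each of its elements $i$ lies outside $R_J=R_{J'}$, so $a_i^{J'}<0$. Thus $t_{J'}<t_J$. By symmetry $t_J<t_{J'}$, a contradiction. Therefore at most $2^q\sum_{j\le k}\binom pj$ sets $J$ have $|R_J|\le k$. Together with Proposition \ref{faces}, the two counts give \eqref{q_bound}.

For (a), take $k=\lfloor\delta p\rfloor$ and use the estimate $\sum_{j\le\delta p}\binom pj\le2^{H(\delta)p}$. For (b), take $k=\lfloor\log_2p\rfloor-1$. For large $p$ the sum in \eqref{q_bound} is at most $p^k$, so $\widetilde N(p,q)\le3\cdot2^p/p=o(B_p)$.
\end{proof}

\begin{remark}
For fixed $\alpha\in(0,1]$, Theorems \ref{thm_m}--\ref{thm_q} show that $N(p,\lfloor\alpha p\rfloor)^{1/p}\to2$ if and only if $\alpha\ge1/3$, whereas $\widetilde N(p,\lfloor\alpha p\rfloor)^{1/p}\to2$ if and only if $\alpha=1$. We have not determined the exact growth rates below these thresholds.
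\end{remark}

\end{document}
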